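\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\oM}{\overline{\mathcal{M}}}

\begin{document}

\title[Monotone preferences and an unspanned interest rate]{Continuous time portfolio choice under monotone mean-variance preferences - unspanned one-factor interest rate case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We continue the work of Trybu{\l}a and Zawisza \cite{TZ}, who solved the monotone mean-variance problem in a complete market with a stochastic interest rate and left the incomplete case open. We treat a one-factor short rate having a constant, imperfect correlation with the risky assets. We assume a bounded Lipschitz market price of risk, a nondegenerate rate volatility of class $\mathcal C^1_b$, and a drift which is Lipschitz after the Lamperti transformation. The Vasicek model is included. We prove that the value function is a classical solution to the Hamilton-Jacobi-Bellman-Isaacs equation and that the optimal strategy is unique and given by a continuous feedback. The game has a unique saddle point, which is Markov, provided that the opponent's measure may lose equivalence at the terminal date. For positive initial wealth this proviso is necessary.
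\end{abstract}

\maketitle

\section{Introduction}

The criterion of Markowitz \cite{Mar} may rank a payoff below a smaller one. Maccheroni et al. \cite{MMRT} removed this defect by passing to its smallest monotone modification. In continuous time the new criterion leads to a game between the investor and an opponent who selects a probability measure and pays a quadratic penalty.

When the interest rate is deterministic, much is known. For a stochastic factor model see Trybu{\l}a and Zawisza \cite{TZ1}, for continuous prices see Strub and Li \cite{SL}, and for semimartingale models see \v{C}ern\'y \cite{C} and \v{C}ern\'y et al. \cite{CRS}. A stochastic rate was introduced in \cite{TZ}. The main theorem there gives a Markov saddle point, by way of a classical solution to the Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation, when a single Brownian motion drives both the rate and the asset. Its authors point out that they could not solve the equation with a second Brownian motion. Hu, Shi and Xu \cite[Section 6]{HSX} also ask how to handle a random rate. Chen, Hua and Luo \cite{CHL} answered this question for complete markets with random coefficients. In both \cite{TZ} and \cite{CHL} the value function is affine in wealth.

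In this paper we solve the incomplete problem for a one-factor rate, under assumption (A) below. Theorem \ref{final} shows that the value function is a classical solution to the HJBI equation, and gives the unique optimal strategy as a continuous feedback of linear growth in wealth. The horizon and the initial wealth are arbitrary, and the correlation need not be close to perfect. The statement differs from that of \cite{TZ} in two respects. We ask for more smoothness of the volatility of the rate, while allowing an unbounded drift. Moreover, the measure in the saddle point is required to be equivalent to the reference measure only before the terminal date. The latter change does not affect the investor's criterion.

The affine form of the value function is now replaced by the Legendre transform of the value of a quadratic shortfall problem. The passage to truncated quadratic utility is due to \v{C}ern\'y et al. \cite{CMMR} (see also \cite{C}), and for shortfall hedging we refer to F\"ollmer and Leukert \cite{FL}. Our contribution is the regularity. The resulting equation is fully nonlinear and degenerates wherever the optimal position vanishes, so uniformly parabolic theory does not apply. Kramkov and S\^{\i}rbu \cite{KS} obtain second derivatives of value functions from quadratic projections, and we follow this idea. However, they assume that relative risk aversion is bounded and bounded away from zero, which fails for a truncated quadratic utility. We prove a two-sided bound of this kind for the value function itself (Lemmas \ref{second} and \ref{bounds}). It follows from an inequality of Gaussian isoperimetric type (Lemma \ref{key}), whose proof is in the spirit of the martingale argument of Barthe and Maurey \cite{BM}. We also use the superhedging construction of El Karoui and Quenez \cite{EQ}, likelihood ratio weights as in Fourni\'e et al. \cite{F}, and the approach of Haraux \cite{H} to differentiating projections.

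\section{General model description}

Let $W=(W^1,W^2)$ be the canonical Brownian motion in $\R^n\times\R$ on the Wiener space $(\Omega,\cF,P)$, with its augmented filtration $(\cF_s)_{s\ge0}$. We write $\E_s$ for $\E[\,\cdot\,|\cF_s]$. Fix $\rho\in\R^n$ with $|\rho|<1$, and put $\bar\rho=\sqrt{1-|\rho|^2}$ and $\e=(\rho,\bar\rho)$. The bank account, the $n$ risky assets and the short rate satisfy
\[
\left\{
\begin{aligned}
dB_s&=r_sB_s\,ds,\qquad B_0=1,\\
dS_s&=\operatorname{diag}(S_s)\bigl[r_s\one\,ds+\sigma(r_s,s)(\lambda(r_s)\,ds+dW^1_s)\bigr],\\
dr_s&=\bar\mu(r_s)\,ds+\bar\sigma(r_s)\,\e\cdot dW_s,\qquad r_0=r\in\R,
\end{aligned}
\right.
\]
where the matrix $\sigma$ is continuous and invertible. Throughout the paper we assume:
\begin{enumerate}
\item[(A)] $|\rho|<1$; $\lambda$ is bounded and Lipschitz; $\bar\sigma>0$ is of class $\mathcal C^1$, with $\bar\sigma$, $1/\bar\sigma$ and $\bar\sigma'$ bounded; and $\bar\mu/\bar\sigma-\bar\sigma'/2$ is Lipschitz.
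\end{enumerate}
The conditions on $\lambda,\bar\mu,\bar\sigma$ hold for the coefficients of \cite[Theorem 4.1]{TZ} if in addition $\bar\sigma'$ is Lipschitz. They also hold in the Vasicek model.

We take as the control the process $\pi$ obtained by multiplying the vector of invested amounts by $\sigma^\top$. The wealth process is then
\begin{equation}\label{wealth}
dX^\pi_s=r_sX^\pi_s\,ds+\pi_s\cdot d\widetilde W_s,\qquad X_0^\pi=x\in\R,\qquad d\widetilde W_s:=\lambda(r_s)\,ds+dW^1_s .
\end{equation}
This system is time homogeneous. We therefore always start at time $0$ and use the remaining time $\tau\in[0,T]$ as a variable.

\begin{definition}
A strategy is a progressively measurable process $\pi$ with $\int_0^\tau|\pi_s|^2ds<\infty$ a.s. It is admissible, written $\pi\in\cA$, if $\sup_{s\le\tau}|X_s^\pi|\in L^2$.
\end{definition}

\subsection*{Formulation of the problem}

For $y>0$ and a progressively measurable $\eta=(\eta^1,\eta^2)$ let $Y^\eta=y\,\mathcal E(\int\eta\cdot dW)$. Let $\oM$ be the set of all $\eta$ such that $\int_0^s|\eta_u|^2du<\infty$ for $s<\tau$ and $Y^\eta$ is an $L^2$-bounded martingale on $[0,\tau)$. Its limit $Y^\eta_\tau$ defines the measure $dQ^\eta=y^{-1}Y_\tau^\eta\,dP$. Let $\cM$ be the subset on which $Q^\eta\sim P$. This is the class used in \cite{TZ}. The admissibility condition of that paper, namely $\E^{Q^\eta}\sup_s|X^\pi_s|<\infty$ for all $\eta\in\cM$, is equivalent to ours by $L^2$ duality. Put
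\[
J^{\pi,\eta}(x,y,r,\tau)=\E^{Q^\eta}\bigl[-X^\pi_\tau-Y^\eta_\tau\bigr].
\]
The investor wants to
\begin{equation}\label{problem}
\text{minimize}\quad\sup_{\eta\in\cM}J^{\pi,\eta}(x,y,r,\tau)\quad\text{over }\pi\in\cA .
\end{equation}
A pair of processes $(\pi^*,\eta^*)$ is a saddle point in a given class if $J^{\pi^*,\eta}\le J^{\pi^*,\eta^*}\le J^{\pi,\eta^*}$ for all $(\pi,\eta)$ in that class.

\subsection*{The verification theorem}

\begin{theorem}\label{verif}
Let $c\in\R$ and $(\pi^*,\eta^*)\in\cA\times\oM$. Suppose that $2Y_\tau^{\eta^*}=(c-X_\tau^{\pi^*})^+$ and that $\E[Y_\tau^{\eta^*}X^\pi_\tau]$ does not depend on $\pi\in\cA$. Then $(\pi^*,\eta^*)$ is a saddle point in $\cA\times\oM$, the strategy $\pi^*$ solves \eqref{problem}, and the value of \eqref{problem} is
\[
J^{\pi^*,\eta^*}=\frac1{4y}\E\bigl[((c-X_\tau^{\pi^*})^+)^2\bigr]-c .
\]
\end{theorem}

\begin{proof}
For all $(\pi,\eta)\in\cA\times\oM$ we have
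\begin{equation}\label{square}
y(J^{\pi,\eta}+c)=\E\bigl[Y^\eta_\tau(c-X^\pi_\tau)-(Y^\eta_\tau)^2\bigr]\le\tfrac14\E\bigl[((c-X^\pi_\tau)^+)^2\bigr],
\end{equation}
with equality exactly when $2Y_\tau^\eta=(c-X^\pi_\tau)^+$. Since $J^{\pi,\eta^*}$ does not depend on $\pi$, we get a saddle point. If $Y\in L^2$ is nonnegative with mean $y$ and $0<\varepsilon<1$, then $(1-\varepsilon)Y+\varepsilon y=Y_\tau^\eta$ for some $\eta\in\cM$, by martingale representation. Hence the suprema over $\cM$, over $\oM$ and over all such $Y$ coincide.
\end{proof}

\subsection*{Solution to the minimax problem}

The generator of the state process under $Q^\eta$ is
\begin{align*}
\mathcal L^{\pi,\eta}V={}&-V_\tau+\bigl(rx+\pi\cdot(\lambda+\eta^1)\bigr)V_x+|\eta|^2yV_y+(\bar\mu+\bar\sigma\,\e\cdot\eta)V_r\\
&+\tfrac12|\pi|^2V_{xx}+\tfrac12|\eta|^2y^2V_{yy}+\tfrac12\bar\sigma^2V_{rr}\\
&+y\,\pi\cdot\eta^1\,V_{xy}+\bar\sigma\,\pi\cdot\rho\,V_{xr}+\bar\sigma y\,\e\cdot\eta\,V_{yr},
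\end{align*}
and the HJBI equation reads
\begin{equation}\label{HJBI}
\min_{\pi}\sup_{\eta}\mathcal L^{\pi,\eta}V=\max_{\eta}\inf_{\pi}\mathcal L^{\pi,\eta}V=0,\qquad V(x,y,r,0)=-x-y .
\end{equation}
A classical solution is one of class $\mathcal C^{2,2,2,1}$ on $\{y>0,\ 0<\tau\le T\}$ and continuous on $\{y>0,\ 0\le\tau\le T\}$. Theorem \ref{verif} suggests looking for it in the form
\begin{equation}\label{ansatz}
V(x,y,r,\tau)=\min_{c\in\R}\Bigl\{\frac{U(x,c,r,\tau)}{2y}-c\Bigr\},
\end{equation}
where $U(x,c,r,0)=\frac12((c-x)^+)^2$ and
\begin{equation}\label{HJB}
U_\tau=rxU_x+\bar\mu U_r+\tfrac12\bar\sigma^2U_{rr}-\frac{|\lambda U_x+\bar\sigma\rho\,U_{xr}|^2}{2U_{xx}}
\end{equation}
on the set
\[
\cO=\{(x,c,r,\tau)\in\R^3\times(0,T]:\ c>0\text{ or }x<0\}.
\]
Put $\Sigma(\pi)=U_{cx}\,(\pi,0)+\bar\sigma U_{cr}\,\e\in\R^{n+1}$ and define on $\cO$
\begin{equation}\label{feedback}
\hat\pi=-\frac{\lambda U_x+\bar\sigma\rho\,U_{xr}}{U_{xx}},\qquad\hat\eta=\frac{\Sigma(\hat\pi)}{U_c}.
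\end{equation}

\begin{lemma}\label{legendre}
Let $U$ be convex in $(x,c)$, with $U$ and $U_c$ continuous on $\R^3\times[0,T]$ and with the above value at $\tau=0$. Suppose that $U\in\mathcal C^{2,2,2,1}(\cO)$ solves \eqref{HJB} and that $U_{xx},U_{cc}>0$ on $\cO$. Suppose also that for $y>0$ the equation $U_c=2y$ has exactly one root $\hat c(x,y,r,\tau)$, and that $(x,\hat c,r,\tau)\in\cO$ if $\tau>0$. Then \eqref{ansatz} is a classical solution to \eqref{HJBI}.
\end{lemma}

\begin{proof}
The root $\hat c$ is continuous and attains the minimum in \eqref{ansatz}. It equals $x+2y$ at $\tau=0$, which gives the boundary condition. For $\tau>0$ it is $\mathcal C^1$ in $(x,y,r)$ by the implicit function theorem. Thus $\Psi=2yV$ satisfies $\Psi_\tau=U_\tau$, $\Psi_y=-2\hat c$ and, for $i,j\in\{x,r\}$,
\[
\Psi_i=U_i,\qquad\Psi_{yy}=-\frac4{U_{cc}},\qquad\Psi_{yi}=\frac{2U_{ci}}{U_{cc}},\qquad\Psi_{ij}=U_{ij}-\frac{U_{ci}U_{cj}}{U_{cc}} .
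\]
The expression $2y\mathcal L^{\pi,\eta}V$ is the $P$-generator of the state process applied to $\Psi$. Using \eqref{HJB} we obtain, at $c=\hat c$,
\[
2y\,\mathcal L^{\pi,\eta}V=\tfrac12U_{xx}|\pi-\hat\pi|^2-\frac{|2y\eta-\Sigma(\pi)|^2}{2U_{cc}} .
\]
For $\pi=\hat\pi$ this is nonpositive. For $\eta=\hat\eta$ it equals $\frac12(U_{xx}-U_{cx}^2/U_{cc})|\pi-\hat\pi|^2$, which is nonnegative by convexity.
\end{proof}

\section{Classical smooth solution to the resulting equation}\label{smooth}

In this section we construct $U$ by duality and then prove that it is smooth. Unless stated otherwise, $C$ denotes constants depending only on $T$ and the coefficients. We write $\|\cdot\|_k$ for the norm of $L^k$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$. For random variables, $O(\cdot)$ refers to every $L^k$ with $k<\infty$.

Let $R$ be the inverse of $r\mapsto\int_0^r dz/\bar\sigma(z)$. Then $r_s=R(\xi_s)$, where
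\[
d\xi_s=b(\xi_s)\,ds+\e\cdot dW_s,\qquad b=(\bar\mu/\bar\sigma-\bar\sigma'/2)\circ R,\qquad R'=\bar\sigma\circ R .
\]
The function $b$ is Lipschitz. Let $\bar\xi$ solve the same equation without noise, and put
\[
\beta=\beta(r,\tau)=\exp\int_0^\tau R(\bar\xi_s)\,ds,\qquad H=B^{-1}\mathcal E\Bigl(-\int\lambda(r_s)\cdot dW_s^1\Bigr).
\]
By Gronwall's lemma $|\log(B_\tau/\beta)|\le C\tau\sup_{s\le\tau}|W_s|$. Hence, for $k<\infty$,
\begin{equation}\label{mom}
\|(B_\tau/\beta)^{\pm1}-1\|_k\le C_k\tau^{3/2},\qquad\|(\beta H_\tau)^{\pm1}\|_k\le C_k,\qquad|\log\beta|\le C\tau(1+|r|).
\end{equation}
The suprema over $[0,T]$ of $B_s^{\pm1}$, $H_s^{\pm1}$ and $e^{|r_s|}$ have all moments, locally uniformly in $r$. The variables $B_\tau^{\pm1}$ and $H_\tau^{\pm1}$ are continuous in $(r,\tau)$ in every $L^k$.

Let $\cN$ be the space of $L^{3/2}$-bounded martingales $L=L_0+\int\psi\,dW^2$ on $[0,\infty]$, where $\psi$ is progressively measurable for the full filtration. Their terminal values form a closed subspace of $L^{3/2}$. If two elements of $\cN$ meet at a stopping time, switching from one to the other at that time gives an element of $\cN$. For $p=(x,c,r,\tau)\in\R^3\times[0,T]$ put
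\[
h=c-xB_\tau,\qquad K=K(p)=\{\zeta\in L^2:\ \zeta=H_\tau L_\infty,\ L\in\cN,\ L\ge0\}.
\]
This is a closed convex cone, and $\E_\tau$ maps it into itself. For any wealth process we have $d(HX)=H(\pi-\lambda X)\cdot dW^1$, so $HLX$ is a local martingale whenever $L\in\cN$. For $X=B$ it is a martingale, and so $\zeta=H_\tau L_\infty$ satisfies
\begin{equation}\label{price}
H_sL_s=\E_s[\zeta B_\tau/B_s],\qquad s\le\tau .
\end{equation}

We define
\begin{equation}\label{defU}
U(p)=\max_{\zeta\in K}\bigl\{\langle h,\zeta\rangle-\tfrac12\|\zeta\|_2^2\bigr\}.
\end{equation}
The maximizer $Z=Z(p)=H_\tau N_\infty$, with $N\in\cN$, is the projection of $h$ on $K$. It is $\cF_\tau$-measurable and Lipschitz in $(x,c)$ as a map into $L^2$. It is characterized in $K$ by
\begin{equation}\label{VI}
\langle h-Z,Z\rangle=0,\qquad\langle h-Z,\zeta\rangle\le0\quad(\zeta\in K).
\end{equation}
Consequently
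\begin{equation}\label{first}
U_c=\E Z,\qquad U_x=-\E[ZB_\tau],\qquad 2U=xU_x+cU_c=\|Z\|_2^2\le\|h^+\|_2^2 .
\end{equation}
Moreover $\sqrt{2U}=\sup\{\langle h,\zeta\rangle:\zeta\in K,\ \|\zeta\|_2\le1\}$, so both $\sqrt U$ and $U$ are convex in $(x,c)$. At $\tau=0$ we have $Z=(c-x)^+$.

For $\tau>0$ and a constant $\nu$, let $\zeta^\nu=H_\tau\mathcal E(\nu W^2)_\tau\in K$. Then $\langle h,\zeta^\nu\rangle=c\,\E\zeta^\nu-x$, and $\E\zeta^\nu$ is the mean of $1/B_\tau$ when $\xi$ has drift $b-\rho\cdot(\lambda\circ R)+\bar\rho\nu$. The solutions $\xi^\nu$ with this drift, driven by the same noise, satisfy $(\xi_s^\nu-\xi^0_s)/\nu\ge s/C$. Therefore
\begin{equation}\label{bond}
\lim_{\nu\to+\infty}\E\zeta^\nu=0,\qquad\lim_{\nu\to-\infty}\E\zeta^\nu=+\infty .
\end{equation}
It follows that, for $\tau>0$, we have $U(p)>0$ exactly when $p\in\cO$. On $\cO$ also $U_c>0>U_x$. We set $a=|c|\tau^{3/2}$.

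\begin{lemma}\label{primal}
For each $p$ there is a wealth process $X$ with $X_0=x$ and $Z=(c-X_\tau)^+$. Put $p_s=(X_s,c,r_s,\tau-s)$. Conditionally on $\cF_s$, the variable $Z$ is the maximizer for the data $p_s$. In particular
\begin{equation}\label{flow}
U(p_s)=\tfrac12\E_s[Z^2],\qquad U_c(p_s)=\E_sZ,\qquad U_x(p_s)=-H_sN_s .
\end{equation}
Moreover, there is $q>2$, independent of $p$, such that
\begin{equation}\label{gehring}
\|Z\|_q\le C(\|Z\|_2+a).
\end{equation}
\end{lemma}

\begin{proof}
We first superhedge $c-Z$, as in \cite{EQ}. For bounded progressively measurable $\nu$ let $dP^\nu=\mathcal E(\int\nu\,dW^2)_\tau\,dP$, and put
\[
\mathcal V_s=\operatorname*{ess\,sup}_\nu\E^{P^\nu}_s[H_\tau(c-Z)].
\]
By \eqref{VI}, $\mathcal V_0\le x$. The family $(P^\nu)$ is stable under pasting, so $\mathcal V$ is a supermartingale under every $P^\nu$ and has a right-continuous version. Write $\mathcal V=\mathcal V_0+\int\vartheta\cdot dW^1+\int\psi\,dW^2-A$ with $A$ predictable and nondecreasing. Then $A-\int\nu\psi\,ds$ is nondecreasing for every bounded $\nu$, which forces $\psi=0$. Thus $X=(x+\int\vartheta\cdot dW^1)/H$ is a wealth process with
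\begin{equation}\label{super}
H_sX_s\ge\E_s[H_\tau(c-Z)],\qquad s\le\tau .
\end{equation}

Write $B'=B_\tau/B_s$, $H'=H_\tau/H_s$ and $[\zeta]_s=(\E_s|\zeta|^{3/2})^{2/3}$. For $\zeta=H_\tau L_\infty\in K$, formulas \eqref{super}, \eqref{price} and \eqref{mom} give
\[
H_sL_sX_s\ge-\E_s[\zeta B']\,\E_s[(Z+|c|)H']\ge-C[\zeta]_s\,[Z+|c|]_s .
\]
By Doob's inequality the right side is bounded below by an integrable variable. So $HLX$ is a supermartingale and
\begin{equation}\label{budget}
\E[\zeta(c-Z)]\le\E[\zeta X_\tau]\le x\,\E[\zeta B_\tau].
\end{equation}
For $\zeta=Z$ the outer terms are equal. Hence $Z=(c-X_\tau)^+$, the process $HNX$ is a martingale, and
\begin{equation}\label{cond}
\E_s[Z(c-Z)]=X_s\,\E_s[ZB'].
\end{equation}

Now fix $s$ and condition on the path of $W$ up to time $s$. For almost every such path, $Z=H'\cdot H_sN_\infty$ belongs to $K(p_s)$, and \eqref{cond} is the first condition in \eqref{VI}. Property \eqref{super} is preserved by conditioning, so \eqref{budget} gives the second condition. This proves the claim about $p_s$ and \eqref{flow}.

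By \eqref{cond}, \eqref{super} and \eqref{mom},
\[
\E_s[Z^2]\le c\,\E_s\bigl[Z(1-B'\,\E_sH')\bigr]+\E_s[ZH']\,\E_s[ZB']\le Ca[Z]_s+C[Z]_s^2 .
\]
Here we used that $\beta\E H_\tau=\E[H_\tau B_\tau\cdot\beta/B_\tau]$ differs from $1$ by at most $C\tau^{3/2}$, and its conditional version. By continuity the inequality holds at all stopping times. We apply the martingale Gehring lemma (\cite{DM}, \cite[Chapter 3]{Kaz}): in a Brownian filtration, if $G>0$, $k>1$ and $\E_\theta[G^k]\le C_0(\E_\theta G)^k$ for all stopping times $\theta$, then $\|G\|_{k'}\le C_1\E G$, where $k'>k$ and $C_1$ depend only on $k$ and $C_0$. Taking $G=(Z+a+\delta)^{3/2}$ and $k=4/3$, and letting $\delta\downarrow0$, gives \eqref{gehring}.
\end{proof}

From now on $X$ is the process of Lemma \ref{primal} and $\pi$ is its strategy. We decrease $q>2$ when necessary.

\begin{lemma}\label{C1}
The map $p\mapsto Z$ is continuous from $\R^3\times[0,T]$ to $L^q$, and $Z$ is nonincreasing in $x$. The function $U$ is of class $\mathcal C^1$ for $\tau>0$. For each of the functions $\phi(s)=1$ and $\phi(s)=s$,
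\begin{equation}\label{bismut}
\phi(0)\bar\sigma(r)U_r=\E\bigl[Z(Z-c)I^\phi+\tfrac12Z^2\Xi^\phi\bigr],
\end{equation}
where $I^\phi=\int_0^\tau\bar\sigma(r_s)\phi(s)\,ds$ and $\Xi^\phi=\int_0^\tau k_s\cdot dW_s$ with $|k|\le C$. Neither $I^\phi$ nor $\Xi^\phi$ depends on $(x,c)$.
\end{lemma}

\begin{proof}
\emph{Continuity.} Suppose that $f_j$ and $f$ maximize $\E[\alpha_jf-\frac12\gamma_jf^2]$ and $\E[\alpha f-\frac12\gamma f^2]$, respectively, over the same convex set. Suppose that they are bounded in some $L^{q'}$ with $q'>2$, and that $\alpha_j\to\alpha$ and $\gamma_j\to\gamma>0$ in every $L^k$. Adding the first order conditions gives
\begin{equation}\label{stab}
\E[\gamma(f_j-f)^2]\le\E\bigl[(\alpha_j-\alpha-(\gamma_j-\gamma)f_j)(f_j-f)\bigr]\to0 .
\end{equation}
So $f_j\to f$ in $L^k$ for $k<q'$. By \eqref{gehring} this applies to $N_\infty$, which maximizes $\E[(cH_\tau-x)L_\infty-\frac12H_\tau^2L_\infty^2]$ over nonnegative $L\in\cN$.

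\emph{Monotonicity.} Let $N$ and $N'$ correspond to $x<x'$. By convexity $N_0=-U_x(x)\ge-U_x(x')=N_0'$. Interchange $N$ and $N'$ from the first time they meet. This preserves their means and the unordered pair $\{N_\infty,N'_\infty\}$, hence also the sum of the two objectives. The maximizers are unique, so $N$ and $N'$ coincide after meeting. Thus $N_\infty\ge N'_\infty$.

\emph{Formula \eqref{bismut}.} Put $\xi^\varepsilon=\xi+\varepsilon\phi$, $r^\varepsilon=R(\xi^\varepsilon)$ and $B^\varepsilon=\exp\int_0^\tau r^\varepsilon_s\,ds$. Since $\bar\rho>0$, the equations
\[
\kappa^{\varepsilon,1}=\lambda(r^\varepsilon)-\lambda(r),\qquad\e\cdot\kappa^\varepsilon=b(\xi^\varepsilon)-b(\xi)-\varepsilon\phi'
\]
define a process $\kappa^\varepsilon=(\kappa^{\varepsilon,1},\kappa^{\varepsilon,2})$ with $|\kappa^\varepsilon|\le C|\varepsilon|$. Let $G^\varepsilon=\mathcal E(\int\kappa^\varepsilon\cdot dW)_\tau$. Under $G^\varepsilon dP$ the process $W-\int\kappa^\varepsilon ds$ is a Brownian motion driving $\xi^\varepsilon$. It generates the original filtration, because $\xi^\varepsilon$ is a strong solution. We thus obtain a copy of the market, started from $r_0^\varepsilon$, with the same process $\widetilde W$.

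By martingale representation, a nonnegative $\cF_\tau$-measurable $\zeta\in L^2$ lies in $K$ exactly when $\widetilde W$ is a local martingale on $[0,\tau]$ under $\zeta B_\tau\,dP$. Therefore $U(x,c,r^\varepsilon_0,\tau)$ is the maximum of
\[
\Phi_\varepsilon(D)=\E\Bigl[\frac{cD}{B^\varepsilon}-xD-\frac{D^2}{2(B^\varepsilon)^2G^\varepsilon}\Bigr]
\]
over a cone independent of $\varepsilon$, namely the densities $D$ of finite local martingale measures for $\widetilde W$ on $\cF_\tau$. By \eqref{gehring} and \eqref{stab}, the maximizers $D^\varepsilon$ converge to $D^0=ZB_\tau$ in $L^{q'}$ for some $q'>2$. The increment of $U$ lies between $(\Phi_\varepsilon-\Phi_0)(D^0)$ and $(\Phi_\varepsilon-\Phi_0)(D^\varepsilon)$.

The variable $\xi_s$ has a density for $s>0$. So $\kappa^\varepsilon/\varepsilon$ converges boundedly, $ds\otimes dP$-a.e., to the process $k$ given by
\[
k^1=(\lambda\circ R)'(\xi)\phi,\qquad\e\cdot k=b'(\xi)\phi-\phi' .
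\]
The derivatives of $B^\varepsilon$ and $G^\varepsilon$ at $\varepsilon=0$ are thus $B_\tau I^\phi$ and $\Xi^\phi$, in every $L^k$. This proves that $U_r$ exists and that \eqref{bismut} holds.

For $s>0$ the variable $\xi_s$ is continuous in $\xi_0$. Its law is continuous in total variation, by the same shift with $\phi(0)=1$ and $\phi(s)=0$. By Lusin's theorem, bounded Borel functions of $\xi_s$ are then continuous in probability with respect to $\xi_0$. Hence $\Xi^\phi$ is continuous in $(r,\tau)$ in every $L^k$, and $U_r$ is continuous.

\emph{The derivative in $\tau$.} Let $N'$ be optimal for the horizon $\tau+\varepsilon$. Put
\[
\Theta=H_{\tau+\varepsilon}/H_\tau,\qquad z=H_\tau N'_\tau,\qquad d=H_\tau(N'_\infty-N'_\tau),
\]
and $\Lambda(z)=\E[cz(\Theta-1)-\frac12z^2(\Theta^2-1)]$. Using $N$ for the longer horizon, and $N'$ stopped at $\tau$ for the shorter one, we get
\[
\Lambda(Z)\le U(\tau+\varepsilon)-U(\tau)\le\Lambda(z)+\E\bigl[(c\Theta-z\Theta^2)d-\tfrac12\Theta^2d^2\bigr].
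\]
For $j=1,2$ we have $\Theta^j=1-j\lambda(r_\tau)\cdot(W^1_{\tau+\varepsilon}-W^1_\tau)+O(\varepsilon)$. Given $\cF_\tau$, the first two terms are orthogonal to $d$, which is an integral with respect to $W^2$. After removing them and completing the square, the last expectation is at most a constant times $\varepsilon^2$. As $\varepsilon\downarrow0$, we have $z\to Z$ in $L^{q'}$ for some $q'>2$. So the right derivative of $U$ in $\tau$ is
\[
\E\bigl[r_\tau Z(Z-c)-\tfrac12|\lambda(r_\tau)|^2Z^2\bigr].
\]
It is continuous in $p$, and therefore $U\in\mathcal C^1$.
\end{proof}

On $\cO$ we introduce the continuous functions
\[
m=\frac{|c|U_c}{U},\qquad\ell=1+\log\Bigl(1+\frac{a^2}U\Bigr),\qquad\Gamma=\tau|x|+\frac{U\sqrt\ell}{|U_x|},
\]
the closed convex cone $F(p)=\{\zeta\in K:\langle h-Z,\zeta\rangle=0\}$, and the probability measure $d\hat P=Z^2\,dP/(2U)$. We call $p\in\cO$ \emph{regular} if $x\mapsto Z\in L^2$ is differentiable at $p$, and then write $\Delta=-\partial_xZ$. Lipschitz curves in a Hilbert space are differentiable almost everywhere. Thus, for fixed $(c,r,\tau)$, almost every $x$ with $p\in\cO$ gives a regular point.

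\begin{lemma}\label{second}
On $\cO$ we have $|U_r|\le CU(\tau m+\sqrt\ell)$. At a regular point, $\Delta\in F(p)$, the variable $B_\tau-\Delta$ is orthogonal to $F(p)$, and
\begin{gather}
\frac{U_x^2}{2U}\le U_{xx}\le C\beta^2,\qquad|U_x|+|\partial_xU_r|\le C\,\Gamma\,U_{xx},\label{s1}\\
|x|U_{xx}\le C|U_x|+C\tau^{-3/2}\sqrt{U_{xx}U\ell}.\label{s2}
\end{gather}
\end{lemma}

\begin{proof}
By Jensen's inequality and \eqref{gehring}, the relative entropy of $\hat P$ with respect to $P$ is at most $\frac{2q}{q-2}\log(\|Z\|_q/\|Z\|_2)\le C\ell$. Since $k$ is bounded, $\E\exp\bigl((\Xi^\phi)^2/(C\tau)\bigr)\le2$. The entropy inequality then gives
\begin{equation}\label{ent}
\E[Z^2(\Xi^\phi)^2]\le C\tau U\ell .
\end{equation}
Together with \eqref{bismut} for $\phi=1$, this yields the bound for $U_r$.

Let $p$ be regular. By monotonicity $\Delta\in K$. The function $x'\mapsto\langle h(x)-Z(x),Z(x')\rangle$ is nonpositive and vanishes at $x'=x$, so $\Delta\in F(p)$. For $\zeta\in F(p)$ the same is true of $x'\mapsto\langle h(x')-Z(x'),\zeta\rangle$, so $\langle B_\tau-\Delta,\zeta\rangle=0$. Taking $\zeta=\Delta$ and $\zeta=Z$, and using $\Delta\in F(p)$, we find
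\[
U_{xx}=\langle B_\tau,\Delta\rangle=\|\Delta\|_2^2,\qquad\langle Z,\Delta\rangle=|U_x|,\qquad c\,\E\Delta=xU_{xx}+|U_x| .
\]
The Cauchy-Schwarz inequality gives the first part of \eqref{s1}. Differentiating \eqref{bismut} in $x$ gives
\[
\phi(0)\bar\sigma\,\partial_xU_r=\E\bigl[\Delta(c-2Z)I^\phi-\Delta Z\Xi^\phi\bigr].
\]
Recall that $\Delta\ge0$. For $\phi=1$ we obtain from \eqref{ent} that
\[
|\partial_xU_r|\le C\tau(|x|U_{xx}+|U_x|)+C\sqrt{U_{xx}U\ell}.
\]
Since $1/U_{xx}\le2U/U_x^2$, this completes \eqref{s1}. For $\phi(s)=s$ the left side vanishes and $\tau^2/C\le I^\phi\le C\tau^2$. Hence $|c|\E\Delta\le C|U_x|+C\tau^{-3/2}\sqrt{U_{xx}U\ell}$, which gives \eqref{s2}.
\end{proof}

We cannot yet apply It\^o's formula to $U$, and we use the following substitute.

\begin{lemma}\label{chain}
Let $\Theta$ be a vector It\^o process with diffusion matrix $\Lambda$, and let $G_s$ be deterministic Borel sets with $\Theta_s\in G_s$ a.s. For almost every $(s,\omega)$ and every $w\in\R^{n+1}$ there are $\varepsilon_j\downarrow0$ and $z_j,z_j'\in G_{s+\varepsilon_j}$, both tending to $\Theta_s$, such that $(z_j-z_j')/\sqrt{\varepsilon_j}\to\Lambda_sw$.
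\end{lemma}

\begin{proof}
Put $w_\varepsilon=(W_{s+\varepsilon}-W_s)/\sqrt\varepsilon$ and $\chi_\varepsilon=(\Theta_{s+\varepsilon}-\Theta_s)/\sqrt\varepsilon-\Lambda_sw_\varepsilon$. By Lebesgue's differentiation theorem, for almost every $s$ the drift part and the quadratic variation of $\chi_\varepsilon$ tend to zero a.s. Hence $\chi_\varepsilon\to0$ in probability, and $\E_s[|\chi_\varepsilon|\wedge1]\to0$ a.s. along a sequence. Given $\cF_s$, the vector $w_\varepsilon$ is standard normal. So for $\delta>0$ and all small $\varepsilon$ in the sequence, the event
\[
\{|\chi_\varepsilon|<\delta,\ |w_\varepsilon-w|<\delta,\ \Theta_{s+\varepsilon}\in G_{s+\varepsilon}\}
\]
has positive conditional probability. The same holds with $0$ in place of $w$. Choose a value of $\Theta_{s+\varepsilon}$ from each event and let $\delta\downarrow0$.
\end{proof}

We apply this to $\Theta_s=(X_s,r_s,U(p_s),U_x(p_s),U_c(p_s))$, which is an It\^o process by \eqref{flow}, with $G_s$ the corresponding graph. In particular, if one of $U$, $U_x$, $U_c$ has a jointly continuous gradient in $(x,r)$, then its diffusion coefficient is given by the usual chain rule.

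The next lemma is the main estimate.

\begin{lemma}\label{key}
We have $|\pi_s|\le C\Gamma(p_s)$ almost everywhere on $\{p_s\in\cO\}$, and
\begin{equation}\label{iso}
\ell\le C(1+\tau^3m^2)\quad\text{on }\cO .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $(c,\tau)$, the distributional derivative $\partial_rU_x$ equals $\partial_xU_r$. Mollify $U_x$ in $(x,r)$, integrate along a segment and use \eqref{s1}. For two points of a small open box in $\cO$ with the same $(c,\tau)$, this gives
\[
|x'-x|\le\sup\frac{2U}{U_x^2}\cdot|U_x(x',r')-U_x(x,r)|+C\sup\Gamma\cdot|r'-r|,
\]
where the suprema are over the box. By \eqref{flow}, the $dW^1$-coefficient of $U_x(p_s)$ is $-\lambda U_x$. Lemma \ref{chain} with $w=(w^1,0)$ now gives $|\pi_s|\le C\Gamma(p_s)$.

Write $U_s=U(p_s)$, $m_s=m(p_s)$, and $dU_s=U_sv_s\cdot dW_s$ while $U_s>0$. By the chain rule, $U_sv_s=U_x\,(\pi_s,0)+\bar\sigma U_r\,\e$. By \eqref{first}, $|xU_x|\le(m+2)U$. Together with Lemma \ref{second} this shows that
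\begin{equation}\label{vol}
|v_s|\le C\bigl(\tau m_s+\sqrt{\ell(p_s)}\bigr).
\end{equation}

Fix $p\in\cO$. We may assume $c\ne0$, since otherwise $\ell=1$. Under $\hat P$ the process $U_s$ is positive on $[0,\tau]$, and $\hat W=W-\int v\,ds$ is a Brownian motion. By \eqref{flow}, $m_s=\E^{\hat P}_s[2|c|/Z]$ is a positive $\hat P$-martingale. So the event $\Omega_0=\{\sup_sm_s<4m_0\}$ has $\hat P$-probability at least $3/4$.

Keep $a=|c|\tau^{3/2}$ fixed and put
\[
\varkappa=\tau^3m_0^2,\qquad M_s=\varkappa+1+\log(1+a^2/U_s),\qquad\theta=\inf\{s:m_s\ge4m_0\}\wedge\tau .
\]
On $\Omega_0$ we have $\theta=\tau$ and $Z>|c|/(2m_0)$, so
\[
M_\theta\le\varkappa+1+\log(1+8\varkappa)\le9(1+\varkappa).
\]
By \eqref{vol}, $|v_s|^2\le CM_s/\tau$ before $\theta$. With $\gamma_s=a^2/(U_s+a^2)\le1$, It\^o's formula gives
\[
d\log M_s=-\frac{\gamma_s}{M_s}\,v_s\cdot d\hat W_s-\frac{\gamma_s^2|v_s|^2}2\Bigl(\frac1{M_s}+\frac1{M_s^2}\Bigr)ds .
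\]
Since $M\ge1$, the drift and the squared volatility are both bounded by $C/\tau$ before $\theta$. Hence $\E^{\hat P}|\log(M_\theta/M_0)|\le C$, and $M_0\le e^{4C}M_\theta$ with $\hat P$-probability at least $3/4$. This event meets $\Omega_0$ in a set of positive probability. Therefore $\ell(p)\le M_0\le9e^{4C}(1+\varkappa)$.
\end{proof}

\begin{lemma}\label{bounds}
At regular points $U_{xx}\le CU_x^2/U$. On $\cO$,
\begin{equation}\label{growth}
\Gamma\le C\bigl(\tau|x|+|x-c/\beta|\bigr),\qquad\text{and}\qquad\Gamma\le C|x|\quad\text{if }c\le0 .
\end{equation}
If $p\in\cO$, then $p_s\in\cO$ for all $s<\tau$, and $\sup_s|X_s|$ has all moments.
\end{lemma}

\begin{proof}
Suppose first that $\tau^3m^2\le16T^3$. Then $\ell\le C$ by \eqref{iso}, so $a\le C\sqrt U$ and $\|Z\|_q\le C\|Z\|_2$. By interpolation and the Cauchy-Schwarz inequality,
\[
\|Z\|_2\le C(\E\sqrt Z)^2\le C\,\E[ZB_\tau]\,\E[1/B_\tau]\le C|U_x|/\beta .
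\]
Hence $\Gamma\le\tau|x|+C\sqrt U/\beta$, and $U_{xx}\le C\beta^2\le CU_x^2/U$.

In the opposite case $m>4$, and \eqref{first} gives $|xU_x|\ge mU/2\ge2U$. By \eqref{iso},
\[
\sqrt\ell\le C\tau^{3/2}m\le C\tau^{3/2}|xU_x|/U .
\]
Thus $\Gamma\le C\tau|x|$. Dividing \eqref{s2} by $|x|$ gives $U_{xx}\le CU_x^2/U+C\sqrt{U_{xx}U_x^2/U}$, so again $U_{xx}\le CU_x^2/U$.

In both cases $\Gamma\le C(\tau|x|+\|h^+\|_2/\beta)$, and \eqref{growth} follows from \eqref{mom}.

If $c>0$, then $p_s\in\cO$ automatically. If $c\le0$, then $|\pi_s|\le C|X_s|$ until $X$ reaches zero. So $X/B$ is $x$ times the stochastic exponential of an integral with bounded integrand, and $X<0$ on all of $[0,\tau]$. Finally, $d(X/B)=(\pi/B)\cdot d\widetilde W$ and $|\pi_s|\le C(|X_s|+|c|e^{C|r_s|})$. The Burkholder and Gronwall inequalities give the moments.
\end{proof}

Next we show that the optimal wealth avoids the point at which the terminal condition is not twice differentiable.

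\begin{lemma}\label{atom}
If $p\in\cO$, then $P(X_\tau=c)=0$ and
\begin{equation}\label{face}
F(p)=\{\zeta\in K:\ \zeta=0\text{ on }\{Z=0\}\}.
\end{equation}
\end{lemma}

\begin{proof}
For $c=0$ we have just seen that $X_\tau<0$. Fix $c\ne0$ and $n_0>0$; in this proof the constants may depend on them. We claim that there are $\delta,\tau_0>0$ such that $P(X_\tau\ne c)\ge\delta$ whenever $|x|,|r|\le n_0$ and $0<\tau\le\tau_0$. Only the bound $|\pi_s|\le C\Gamma(p_s)$ will be used.

Put $\widetilde X=X/B$, $\Theta=(X_\tau-c)/B_\tau$ and $d=|x-c/\beta|$. By \eqref{growth} and \eqref{mom},
\[
|\pi_s|/B_s\le C|\widetilde X_s-c|+O(\tau),\qquad|x-c|\le d+C\tau .
\]
The Burkholder and Gronwall inequalities give $\|\widetilde X_\tau-x\|_4\le C\sqrt\tau(d+\tau)$. Hence
\[
\|\Theta-(x-c/\beta)\|_4\le C(\sqrt\tau\,d+\tau^{3/2}).
\]
For small $\tau$ this implies $d\le2\|\Theta\|_2+C\tau^{3/2}$, and then $\|\Theta\|_4\le C(\|\Theta\|_2+\tau^{3/2})$.

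Under $dQ=H_\tau B_\tau\,dP$ the process $(\widetilde W,W^2)$ is a Brownian motion, and $\widetilde X$ is a square integrable martingale orthogonal to $W^2$. Also
\[
\frac1{B_\tau}=e^{-r\tau}-\bar\sigma(r)\int_0^\tau(\rho\cdot\widetilde W_s+\bar\rho W^2_s)\,ds+O(\tau^2).
\]
It follows that
\[
\E^Q[\Theta W^2_\tau]=-c\,\E^Q[W^2_\tau/B_\tau]=\tfrac12c\bar\rho\,\bar\sigma(r)\tau^2+O(\tau^{5/2}).
\]
The left side is at most $C\sqrt\tau\|\Theta\|_2$ in absolute value, so $\|\Theta\|_2\ge\tau^{3/2}/C$ for small $\tau$. Thus $P(\Theta\ne0)\ge\|\Theta\|_2^4/\|\Theta\|_4^4\ge\delta$, as claimed.

Now take any $p\in\cO$ with $c\ne0$ and apply the claim conditionally at times $s_j\uparrow\tau$. The paths of $X$ and $r$ are bounded, so $\liminf_jP(X_\tau\ne c\,|\,\cF_{s_j})>0$ a.s. By L\'evy's zero-one law, $X_\tau\ne c$ a.s.

For $\zeta=H_\tau L_\infty\in K$, the process $HLX$ is a martingale by Lemma \ref{bounds}. Therefore $\langle h-Z,\zeta\rangle=-\E[\zeta(X_\tau-c)^+]$, which gives \eqref{face}.
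\end{proof}

\begin{lemma}\label{ZC1}
The $L^2$-valued derivatives $\partial_xZ$ and $\partial_cZ$ exist and are continuous on $\cO$.
\end{lemma}

\begin{proof}
We use the following fact \cite{Mos}. Let $F_j$ and $F$ be nonempty closed convex sets in a Hilbert space. Suppose that (a) weak limits of subsequences of points $\zeta_j\in F_j$ belong to $F$, and (b) each point of $F$ is a strong limit of points $\zeta_j\in F_j$. Then the projections on $F_j$ converge pointwise, in norm, to the projection on $F$.

Let $p^j\to p$ in $\cO$, with corresponding $Z^j=H^j_{\tau_j}N^j_\infty$. We check (a) and (b) for $F(p^j)$ and $F(p)$. If $\zeta_j\rightharpoonup\zeta$ in $L^2$, then $\zeta_j/H^j_{\tau_j}\rightharpoonup\zeta/H_\tau$ in $L^{3/2}$, so $\zeta\in K(p)$. Since $h^j-Z^j\to h-Z$ strongly, (a) follows.

For (b), let $\zeta=H_\tau L_\infty\in F(p)$. Using $Z+\varepsilon\zeta$ in \eqref{defU} gives, for $\varepsilon>0$,
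\[
U(x-\varepsilon)\ge U(x)-\varepsilon U_x(x)+\varepsilon^2\bigl(\langle B_\tau,\zeta\rangle-\tfrac12\|\zeta\|_2^2\bigr).
\]
Compare this with the upper bound for $U_{xx}$ in Lemma \ref{bounds}, let $\varepsilon\downarrow0$, and optimize over positive multiples of $\zeta$. We get $\langle B_\tau,\zeta\rangle^2\le C\|\zeta\|_2^2\,U_x^2/U$ at every point of $\cO$. By \eqref{face}, conditionally on $\cF_s$ we have $\zeta\in F(p_s)$ for $s<\tau$. So \eqref{price} and \eqref{flow} give
\begin{equation}\label{A2}
L_s^2\,\E_s[Z^2]\le CN_s^2\,\E_s[\zeta^2].
\end{equation}
For $s\ge\tau$ this is Jensen's inequality. By continuity it holds at all stopping times.

For $k>L_0/N_0$ let $\theta_k=\inf\{s:L_s\ge kN_s\}$. Switching from $L$ to $kN$ at $\theta_k$ gives
\[
\zeta^{(k)}=\zeta\one_{\{\theta_k=\infty\}}+kZ\one_{\{\theta_k<\infty\}}\in K,\qquad\zeta^{(k)}\le kZ .
\]
By \eqref{A2}, $\|\zeta^{(k)}-\zeta\|_2^2\le C\,\E[\zeta^2\one_{\{\theta_k<\infty\}}]$; note that $Z=0$ where $N_{\theta_k}=0$. The right side tends to zero, because $\inf_sN_s>0$ on $\{Z>0\}$ and $\zeta=0$ elsewhere.

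It is therefore enough to prove (b) when $\zeta\le kZ$, that is, when $L\le kN$. For large $j$ we have $L_0<2kN_0^j$. Let $L^j$ be obtained by switching from $L$ to $2kN^j$ when they first meet, and put $\zeta_j=H^j_{\tau_j}L^j_\infty$. Then $0\le\zeta_j\le2kZ^j$, so $\zeta_j\in F(p^j)$. By Doob's inequality $N^j\to N$ uniformly in probability. Hence the probability that $Z>0$ and a switch occurs tends to zero. On $\{Z=0\}$ we have $\zeta_j\le2kZ^j\to0=\zeta$ in probability. Thus $\zeta_j\to\zeta$ in probability, and in $L^2$ by uniform integrability. This proves (b).

So the projection of $B_\tau$ on $F(p)$ is continuous in $p$. By Lemma \ref{second} it equals $-\partial_xZ$ for almost every $x$. Integrating in $x$, we see that every point of $\cO$ is regular and that $\Delta$ is continuous.

The map $Z$ is positively homogeneous of degree one in $(x,c)$. Hence, for $c\ne0$, the derivative $\partial_cZ=(Z+x\Delta)/c$ exists and is continuous. The variable
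\[
1-\partial_cZ=\bigl((h-Z)+x(B_\tau-\Delta)\bigr)/c
\]
is orthogonal to $F(p)$. So $\partial_cZ$ is the projection of $1$ on the closed linear span $\mathcal S(p)$ of $F(p)$. It remains to show that this projection is continuous at points $p\in\cO$ with $c=0$.

Property (b) passes to the spans. For (a) it suffices to show that $\mathcal S(p)$ contains every $\zeta=H_\tau L_\infty\in L^2$ with $L\in\cN$, since weak limits are of this form. As $Z=-X_\tau>0$, we have $F(p)=K$. So $\mathcal S(p)$ contains all such $\zeta$ with $L$ bounded. For general $L$, \eqref{price} and \eqref{mom} give $L_s^2\,\E_s[H_\tau^2]\le C\,\E_s[\zeta^2]$. With $\theta_k=\inf\{s:|L_s|\ge k\}$ we get
\[
\|H_\tau L_{\theta_k}-\zeta\|_2^2\le C\,\E[\zeta^2\one_{\{\theta_k<\infty\}}]\to0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{PDE}
The function $U$ satisfies all the assumptions of Lemma \ref{legendre}. For $p\in\cO$ we have $\pi_s=\hat\pi(p_s)$ almost everywhere.
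\end{lemma}

\begin{proof}
By Lemma \ref{ZC1}, \eqref{first} and \eqref{bismut}, the functions $U_x$, $U_c$ and $U_r$ have continuous derivatives in $x$ and $c$ on $\cO$. By Schwarz's theorem, $U_x$ and $U_c$ also have continuous derivatives in $r$. Convexity of $\sqrt U$ gives $U_{xx}\ge U_x^2/(2U)>0$ and $U_{cc}\ge U_c^2/(2U)>0$. The chain rule for the $dW^1$-coefficient of $U_x(p_s)$ reads $U_{xx}\pi_s+\bar\sigma\rho\,U_{xr}=-\lambda U_x$. That is, $\pi_s=\hat\pi(p_s)$.

Let $f$ be the continuous function on $\cO$ obtained by solving \eqref{HJB} formally for $U_{rr}$. Fix $p\in\cO$, and suppose that $\psi\in\mathcal C^2$ touches $U(x,c,\cdot,\tau)$ locally from above at $r$. Let $\delta>0$. By the regularity already proved, for $(x',r')$ near $(x,r)$ and small $s\ge0$,
\begin{align*}
U(x',c,r',\tau-s)\le{}&\psi(r')-sU_\tau+(x'-x)U_x+\tfrac12(x'-x)^2U_{xx}\\
&+(x'-x)(r'-r)U_{xr}+\delta\bigl(s+(x'-x)^2+(r'-r)^2\bigr),
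\end{align*}
with the derivatives taken at $p$. Evaluate both sides along $p_s$, stopped on leaving this neighbourhood. The left side is a martingale starting from $\psi(r)$. Apply It\^o's formula to the right side, take expectations and divide by $s$. Letting $s\downarrow0$ and then $\delta\downarrow0$, and using $\psi'(r)=U_r$, we obtain
\[
0\le-U_\tau+(rx+\lambda\cdot\hat\pi)U_x+\bar\mu U_r+\tfrac12|\hat\pi|^2U_{xx}+\bar\sigma\rho\cdot\hat\pi\,U_{xr}+\tfrac12\bar\sigma^2\psi''(r).
\]
This says that $\psi''(r)\ge f(p)$. In the same way $\psi''(r)\le f(p)$ if $\psi$ touches from below. Hence the difference between $U(x,c,\cdot,\tau)$ and a second primitive of $f(x,c,\cdot,\tau)$ is both convex and concave. So $U_{rr}=f$, and \eqref{HJB} holds classically.

Finally, $U_c=\E Z\le\|h^+\|_2\to0$ as $c\to-\infty$. Using multiples of $H_\tau$ in \eqref{defU} shows that $U$ grows quadratically as $c\to+\infty$, so $U_c\to+\infty$. For $\tau>0$, the function $U_c$ is positive exactly on $\cO$, where it is strictly increasing in $c$. This gives the assumption on the root $\hat c$.
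\end{proof}

\section{Final solution}

\begin{theorem}\label{final}
Suppose that \textup{(A)} holds. Let $U$ be given by \eqref{defU}, $V$ by \eqref{ansatz}, and $\hat\pi,\hat\eta$ by \eqref{feedback}.
\begin{enumerate}
\item[(i)] The function $V$ is the value function of problem \eqref{problem}, and it is a classical solution to the HJBI equation \eqref{HJBI}. The feedbacks $\hat\pi$ and $\hat\eta$ are continuous on $\cO$, and
\[
|\hat\pi(x,c,r,\tau)|\le C\bigl(\tau|x|+|x-c/\beta(r,\tau)|\bigr).
\]
\item[(ii)] Fix $x,r\in\R$, $y>0$ and $\tau\in(0,T]$, and let $c=\hat c(x,y,r,\tau)$ be the root of $U_c=2y$. Equation \eqref{wealth} with the feedback $\hat\pi(\,\cdot\,,c,r_s,\tau-s)$ has a unique strong solution $X^*$, and $\sup_s|X^*_s|$ has all moments. The processes
\[
\pi_s^*=\hat\pi(X^*_s,c,r_s,\tau-s),\qquad\eta^*_s=\hat\eta(X_s^*,c,r_s,\tau-s)
\]
form the unique saddle point in $\cA\times\oM$, and $\pi^*$ is the unique solution to \eqref{problem}. The saddle point is Markov in the state of the game, since $c=\hat c(X_s^*,Y^{\eta^*}_s,r_s,\tau-s)$ for all $s<\tau$.
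\item[(iii)] If $x>0$, then $P(Y_\tau^{\eta^*}=0)>0$, and there is no saddle point in $\cA\times\cM$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{PDE} and \ref{legendre}, $V$ is a classical solution and the feedbacks are continuous. By \eqref{s1}, $|\hat\pi|\le C\Gamma$, so the bound in (i) follows from \eqref{growth}.

Let $X^*$ be the process of Lemma \ref{primal} for $p=(x,c,r,\tau)\in\cO$. By Lemmas \ref{PDE} and \ref{bounds} it solves the closed-loop equation and has the stated moments. In particular $\pi^*\in\cA$.

The process $Y_s=\frac12\E_sZ=\frac12U_c(p_s)$ is a square integrable martingale. It starts from $y$ and is positive for $s<\tau$. By the chain rule following Lemma \ref{chain}, $dY_s=Y_s\eta^*_s\cdot dW_s$. Hence $\eta^*\in\oM$, the identity $c=\hat c(X_s^*,Y_s,r_s,\tau-s)$ holds, and $2Y_\tau=Z=(c-X^*_\tau)^+$.

By \eqref{gehring} and the inequalities of Doob and H\"older, $\sup_{s\le\tau}H_sN_s\in L^2$. So for every $\pi\in\cA$ the process $HNX^\pi$ is a martingale, and $\E[ZX_\tau^\pi]=xN_0$. Theorem \ref{verif} shows that $(\pi^*,\eta^*)$ is a saddle point, that $\pi^*$ is optimal, and that the value is $U(p)/(2y)-c=V$.

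Let $\pi\in\cA$ be any optimal strategy. Since $J^{\pi,\eta^*}=V$, the control $\eta^*$ is a best response to $\pi$. Choose $c'$ with $\E(c'-X_\tau^\pi)^+=2y$. The equality case of \eqref{square}, with $c'$ in place of $c$, gives $Z=(c'-X^\pi_\tau)^+$. Then
\[
c'\,\E Z-\E[Z^2]=\E[ZX^\pi_\tau]=\E[ZX_\tau^*]=c\,\E Z-\E[Z^2],
\]
so $c'=c$. Consequently $H_sN_sX_s^\pi=\E_s[Z(c-Z)]=H_sN_sX^*_s$. As $N_s>0$ for $s<\tau$, we get $X^\pi=X^*$ and $\pi=\pi^*$ almost everywhere. The first component of any saddle point is optimal, and the best response to $\pi^*$ is unique by \eqref{square}. So the saddle point is unique.

Let $X'$ be another solution of the closed-loop equation. As in Lemma \ref{bounds}, it stays in the domain of $\hat\pi$ and its supremum has all moments. By It\^o's formula and \eqref{HJB}, $U(X'_s,c,r_s,\tau-s)$ is a local martingale on $[0,\tau)$. It is dominated by an integrable variable, because $\sqrt U\le C(|c|+|x|\beta)$. Thus $\E[((c-X'_\tau)^+)^2]=2U(p)$. By \eqref{square} its strategy is optimal, so $X'=X^*$. This proves (i) and (ii).

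Let $x>0$, so that $c>0$. If $Y_\tau>0$ a.s., then $X_\tau^*<c$ a.s., and
\[
x=\E[\zeta^\nu X^*_\tau]\le c\,\E\zeta^\nu\qquad\text{for every }\nu\in\R .
\]
This contradicts \eqref{bond}, so $\eta^*\notin\cM$. The suprema over $\cM$ and $\oM$ coincide, so a saddle point in $\cA\times\cM$ would also be one in $\cA\times\oM$. Uniqueness now gives (iii).
\end{proof}

\section{Example - Vasicek model}

Let $\lambda\in\R^n$ and $\bar\sigma>0$ be constant, let $\bar\mu(r)=\bar\theta-\alpha r$ with $\alpha>0$, and let $|\rho|<1$. Assumption (A) holds, so Theorem \ref{final} applies directly. In addition, one space variable can be removed. Put
\[
A=A(\tau)=\frac{1-e^{-\alpha\tau}}\alpha,\qquad\tilde\lambda=\lambda+\bar\sigma A\rho,\qquad z=xe^{Ar}.
\]

\begin{theorem}
In the Vasicek model $U(x,c,r,\tau)=f(z,c,\tau)$, where $f(z,c,0)=\frac12((c-z)^+)^2$. For $\tau>0$, on the set where $c>0$ or $z<0$, the function $f$ is a classical solution to
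\[
f_\tau=\tfrac12\bar\rho^2\bar\sigma^2A^2z^2f_{zz}+\bigl(\bar\theta A+\tfrac12\bar\sigma^2A^2-\bar\sigma A\,\rho\cdot\tilde\lambda\bigr)zf_z-\frac{|\tilde\lambda|^2f_z^2}{2f_{zz}} .
\]
The saddle point is given by
\[
\hat\pi=-\tilde\lambda e^{-Ar}\frac{f_z}{f_{zz}}-\bar\sigma Ax\rho,\qquad
\hat\eta=\frac{f_{zc}}{f_c}\Bigl(-\tilde\lambda\frac{f_z}{f_{zz}},\ \bar\rho\,\bar\sigma Az\Bigr).
\]
\end{theorem}

\begin{proof}
Changing the initial rate from $0$ to $r$ multiplies $B_\tau$ by $e^{Ar}$ and leaves the cone $K$ unchanged. So the first claim holds with $f(z,c,\tau)=U(z,c,0,\tau)$. It remains to substitute this form into \eqref{HJB} at $r=0$ and into \eqref{feedback}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} F. Barthe, B. Maurey, \emph{Some remarks on isoperimetry of Gaussian type}, Ann. Inst. H. Poincar\'e Probab. Statist. 36 (2000), 419--434.

\bibitem{C} A. \v{C}ern\'y, \emph{Semimartingale theory of monotone mean-variance portfolio allocation}, Math. Finance 30 (2020), 1168--1178.

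\bibitem{CMMR} A. \v{C}ern\'y, F. Maccheroni, M. Marinacci, A. Rustichini, \emph{On the computation of optimal monotone mean-variance portfolios via truncated quadratic utility}, J. Math. Econom. 48 (2012), 386--395.

\bibitem{CRS} A. \v{C}ern\'y, J. Ruf, M. Schweizer, \emph{Dynamically optimal portfolios for monotone mean-variance preferences}, Math. Oper. Res., doi:10.1287/moor.2025.1136; arXiv:2503.08272.

\bibitem{CHL} Y. Chen, T. Hua, P. Luo, \emph{A robust stochastic control problem with applications to monotone mean-variance problems}, arXiv:2408.08595.

\bibitem{DM} C. Dol\'eans-Dade, P.-A. Meyer, \emph{In\'egalit\'es de normes avec poids}, S\'eminaire de Probabilit\'es XIII, Lecture Notes in Math. 721, Springer, 1979, 313--331.

\bibitem{EQ} N. El Karoui, M.-C. Quenez, \emph{Dynamic programming and pricing of contingent claims in an incomplete market}, SIAM J. Control Optim. 33 (1995), 29--66.

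\bibitem{FL} H. F\"ollmer, P. Leukert, \emph{Efficient hedging: cost versus shortfall risk}, Finance Stoch. 4 (2000), 117--146.

\bibitem{F} E. Fourni\'e, J.-M. Lasry, J. Lebuchoux, P.-L. Lions, N. Touzi, \emph{Applications of Malliavin calculus to Monte Carlo methods in finance}, Finance Stoch. 3 (1999), 391--412.

\bibitem{H} A. Haraux, \emph{How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities}, J. Math. Soc. Japan 29 (1977), 615--631.

\bibitem{HSX} Y. Hu, X. Shi, Z. Q. Xu, \emph{Constrained monotone mean-variance problem with random coefficients}, SIAM J. Financial Math. 14 (2023), 838--854.

\bibitem{Kaz} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.

\bibitem{KS} D. Kramkov, M. S\^{\i}rbu, \emph{On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets}, Ann. Appl. Probab. 16 (2006), 1352--1384.

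\bibitem{MMRT} F. Maccheroni, M. Marinacci, A. Rustichini, M. Taboga, \emph{Portfolio selection with monotone mean-variance preferences}, Math. Finance 19 (2009), 487--521.

\bibitem{Mar} H. Markowitz, \emph{Portfolio selection}, J. Finance 7 (1952), 77--91.

\bibitem{Mos} U. Mosco, \emph{Convergence of convex sets and of solutions of variational inequalities}, Adv. Math. 3 (1969), 510--585.

\bibitem{SL} M. S. Strub, D. Li, \emph{A note on monotone mean-variance preferences for continuous processes}, Oper. Res. Lett. 48 (2020), 397--400.

\bibitem{TZ} J. Trybu{\l}a, D. Zawisza, \emph{Continuous time portfolio choice under monotone preferences with quadratic penalty - stochastic interest rate case}, arXiv:1404.5408.

\bibitem{TZ1} J. Trybu{\l}a, D. Zawisza, \emph{Continuous-time portfolio choice under monotone mean-variance preferences - stochastic factor case}, Math. Oper. Res. 44 (2019), 966--987.

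\end{thebibliography}

\end{document}
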